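\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Optimized Gaussian Autoencoders are Nearly Deterministic\\ at Every KL Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimized variational autoencoder (VAE) is known to become deterministic when its width tends to infinity and its KL weight tends to zero. This work treats a fixed KL weight. We prove that the predictive variance of a VAE with a Gaussian encoder, summed over all $n$ outputs, is at most a constant times the excess of its objective over Shannon's rate-distortion bound. The constant is independent of $n$, the width, the prior and the networks, provided that the encoder covariance varies by a bounded factor between inputs. The inequality holds for every data distribution on a finite alphabet, for the usual losses with discrete outputs and for the absolute error with real outputs. A version holds for the squared error on bounded i.i.d.\ data. For discrete data, an optimized VAE therefore has total variance $O(\sqrt{n\log n})$ at infinite width with the standard prior, and $O(\log n)$ with a learned prior, although the rate-distortion optimum can have variance of order $n$. A second stochastic layer with one unit can restore this variance.
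\end{abstract}

\section{Introduction}

A variational autoencoder \citep{kingma,higgins} maps its input to a Gaussian distribution and decodes a sample from it. The sampling is what distinguishes it from an ordinary autoencoder, so it is natural to ask how much of this randomness reaches the output of an optimized model. \citet{ziyin} proved that none does in a special limit: the width $m$ of the stochastic layer tends to infinity while the KL weight decays as $\beta=m^{-\alpha}$, with $\alpha>0$. They average many copies of a latent unit to drive the whole loss to zero, and the variance vanishes because it is part of the loss.

That argument does not apply to the standard VAE, in which $\beta$ is fixed. With $n$ output coordinates, the optimal loss is then typically of order $n$. There is even a good reason to expect the opposite conclusion. Over all encoders, the VAE objective is minimized by the optimal channel of rate-distortion theory, and this channel is random. For fair bits, it flips each bit independently with a fixed probability. One would expect a sufficiently wide VAE to approach this channel.

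We show that a wide VAE approaches the optimal \emph{value} per coordinate, but does so only by becoming deterministic. Our main result is the inequality
\begin{equation}\label{eq:informal}
\text{total predictive variance}\ \le\ \text{constant}\times(\text{objective}-\text{Shannon's bound}).
\end{equation}
It holds at every parameter value, and its constant does not depend on the width, the data dimension or the data distribution. At an optimum, it shows that the variance per coordinate vanishes as $n$ grows, for every fixed $\beta$. Away from an optimum, it shows that a model with a constant variance per coordinate wastes a constant number of nats per coordinate. We also prove that the encoder of a near-optimal VAE can be replaced by a deterministic one at almost no cost. The cause is the single Gaussian layer: \eqref{eq:informal} fails for Bernoulli latent units, and it fails for two Gaussian layers.

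\section{Related Works}

Earlier theorems on deterministic VAEs let the regularization vanish. This is the case in \citet{ziyin}, and also in \citet{dai}, where the decoder noise tends to zero. For a fixed weight, \citet{shekhovtsov} show that an exactly tight evidence bound forces a generalized linear decoder. Their approximate version concerns finite latent spaces with probabilities bounded below, which excludes nearly deterministic solutions. Linear VAEs are analyzed by \citet{lucas}, and the cost of Gaussian encoders is measured empirically by \citet{cremer}. The rate-distortion view of the objective is developed by \citet{alemi} and \citet{yang}, and \citet{xu} convert trained Gaussian VAEs into vector quantizers. We are not aware of an earlier bound of the form \eqref{eq:informal}.

In information theory, \citet{gastpar} characterize when a source and a channel are exactly matched. \citet{kochman} bound the distortion of joint source-channel codes from below, using the fact that one code must work at several nearby noise levels. Our proof also compares a code with nearby channels, but it bounds the randomness of the output and allows arbitrary dependence in the data.

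We borrow several tools. These are the variational formula for the rate-distortion function \citep{blahut}, the rotation argument of \citet{kindler}, the transport inequality of \citet{talagrand}, and the discreteness of optimal reconstructions for bounded scalar sources \citep{rose}. Resampling from the posterior is the standard replica device of Bayesian inference. To remove randomness from an encoder we use channel simulation \citep{li,sriramu}, in the rejection sampling form of \citet{hill}. The new step is a closed chain of inequalities between the variance and the information that one posterior replica adds to another.

\section{Main Result}\label{sec:main}

We write $H$ for entropy, $I$ for mutual information, $|\cdot|$ for the Euclidean norm and $d_H$ for the Hamming distance. Logarithms are natural, and $n\ge2$.

\subsection{Problem Setting}

The data $X$ has an arbitrary law $P$ on $\cX^n$. It may be the empirical law of a training set or a population law. Outputs lie in $\cY^n$. For a coordinate loss $d\ge0$ and a KL weight $\beta>0$, let
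\[
\ell(x,y)=\frac1\beta\sum_{i=1}^n d(x_i,y_i),\qquad M=\frac1\beta\sup d<\infty .
\]

\begin{definition}
(\textit{Gaussian VAE}) A Gaussian VAE of width $m$ consists of an encoder $q_x=\cN(\mu(x),\Sigma(x))$ on $\R^m$, a decoder $g:\R^m\to\cY^n$ and a prior $p$. The maps $\mu,\Sigma,g$ are only required to be measurable. With $Z\sim q_X$ and $Y=g(Z)$, the objective is
\[
\cL=\E\,\ell(X,Y)+\E\,\KL(q_X\|p).
\]
\end{definition}

This is the $\beta$-VAE objective divided by $\beta$. The covariance need not be diagonal, and the prior need not be Gaussian.

\begin{definition}
(\textit{Gap}) Shannon's bound is $\cL^*=\inf\{\E\,\ell(X,\hat Y)+I(X;\hat Y)\}$, where the infimum is over all $\cY^n$-valued $\hat Y$ jointly distributed with $X$. The gap of a VAE is $G=\cL-\cL^*$.
\end{definition}

We always assume $G<\infty$. Since $I(X;Y)\le I(X;Z)\le\E\,\KL(q_X\|p)$, we have
\begin{equation}\label{eq:basic}
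\cL^*\le \E\,\ell(X,Y)+I(X;Z)\le\cL^*+G .
\end{equation}

\begin{definition}
(\textit{Predictive variance}) Let $Z^\circ$ be a second, conditionally independent sample from $q_X$, and let $Y^\circ=g(Z^\circ)$. Set
\[
V=\sum_{i=1}^n\E\,\mathrm{Var}(Y_i\mid X)=\tfrac12\E|Y-Y^\circ|^2,\qquad V_H=\E\,d_H(Y,Y^\circ).
\]
\end{definition}

Here $V$, defined for numerical outputs, is the variance studied by \citet{ziyin}, averaged over the data. The quantity $V_H$ counts the coordinates on which two forward passes disagree. It also makes sense for tokens, and $V\le\frac12\mathrm{diam}(\cY)^2V_H$.

We make one assumption on the encoder and one on the loss.

\begin{assumption}\label{as:range}
(\textit{Bounded variation of the noise level}) There are a positive definite matrix $\Sigma_0$ and a number $S\ge1$ such that $\Sigma_0\preceq\Sigma(x)\preceq S\Sigma_0$ for all $x$.
\end{assumption}

The matrix $\Sigma_0$ is arbitrary, so some units may be almost noiseless while others are pure noise. A learned covariance that does not depend on the input has $S=1$. Clamping the log-variances of a diagonal encoder also gives a fixed $S$.

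\begin{assumption}\label{as:loss}
(\textit{Discrete outputs without ties}) The sets $\cX$ and $\cY$ are finite, with $|\cY|\ge2$. There is $\kappa>0$ such that for all $y\ne y'$ in $\cY$, some distribution $\pi$ on $\cY$ satisfies
\begin{equation}\label{eq:ties}
-\log\E_{u\sim\pi}e^{-d(x,u)/\beta}\le\frac{d(x,y)+d(x,y')}{2\beta}-\kappa\qquad\text{for all }x\in\cX .
\end{equation}
\end{assumption}

This condition does not involve $P$ or $n$, and the usual losses satisfy it.

\begin{proposition}\label{prop:loss}
Assumption~\ref{as:loss} holds for every $\beta>0$ for (i) the squared and the absolute error on $\cX=\cY=\{0,\dots,K\}$; (ii) the zero-one loss on a finite set $\cX=\cY$; and (iii) the binary cross-entropy with a finite set $\cY\subset(0,1)$ of output probabilities.
\end{proposition}

\textit{Proof}. By finiteness, it suffices to prove \eqref{eq:ties} with $\kappa=0$ and strict inequality. For (i), take $\pi$ uniform on the integers from $y$ to $y'$. By convexity, $\E_\pi d(x,u)$ is at most the average of the two endpoint values. Jensen's inequality for the exponential is strict, because $d(x,\cdot)$ differs at consecutive integers. For (iii), take $\pi=\frac12(\delta_y+\delta_{y'})$ and use Jensen's inequality again. For (ii), this same $\pi$ gives a strict inequality when $x\in\{y,y'\}$. Mixing in a small amount of the uniform distribution preserves it and gives a strict inequality for all other $x$. $\square$

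\medskip
\textbf{Notation Summary}. The data dimension is $n$, the width is $m$, and the gap is $G$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\beta$, $d$, $\cX$ and $\cY$.

\subsection{The Variance is Bounded by the Gap}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:range} and \ref{as:loss}, for every data distribution, every Gaussian VAE of any width satisfies
\[
V_H\le\frac{800\,M}{\kappa^2}\,S\,G .
\]
\end{theorem}

\textit{Proof Sketch}. Appendix~\ref{app:main} contains the full proof. Draw a replica $X'$ from the posterior of $X$ given $Z$, and let $B=I(X';Z\mid X)$. Let $\tilde Z$ be obtained from $Z$ by resampling a part of the noise with covariance $h\Sigma_0$, and let $\tilde Y=g(\tilde Z)$. We prove four inequalities:
\begin{align}
V_H&\le2\sqrt{S/h}\ \E\,d_H(Y,\tilde Y),\label{eq:one}\\
\kappa\,\E\,d_H(Y,\tilde Y)&\le G+I(X;\tilde Z\mid Z),\label{eq:two}\\
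I(X;\tilde Z\mid Z)&\le48\,hB,\label{eq:three}\\
B&\le G+MV_H .\label{eq:four}
\end{align}
The second and fourth hold because no channel beats Shannon's bound. The first and third use that the noise is Gaussian. A discrete output reacts to the resampling at order $\sqrt h$, while the information revealed is only of order $h$. For small $h$, the chain therefore returns to $V_H$ with a coefficient below one. $\square$

\begin{remark}
The theorem makes no assumption on how the model was trained. It turns the disagreement between forward passes, which is observable, into a lower bound on the gap, which is not. The linear dependence on $G$ is optimal (Section~\ref{sec:bits}). The proof is unchanged for supervised models, in which an arbitrary input $X$ determines a target in $\cX^n$.
\end{remark}

\subsection{Real-Valued Outputs}

The decoder need not be discrete by design. In cases (a) and (c) below, near-optimality forces it to be nearly discrete.

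\begin{theorem}\label{thm:real}
Let a Gaussian VAE of any width satisfy Assumption~\ref{as:range}.
\begin{itemize}
\item[(a)] Let $\cX=\{0,\dots,K\}$, $\cY=[0,K]$ and $d(x,y)=|x-y|$. For every data distribution, $V\le CSG$.
\item[(b)] Let $\cX=\cY=[0,1]$ and $d(x,y)=(x-y)^2$. Let $A\subset[0,1]$ be a nonempty set whose points are at least $\delta\in(0,1]$ apart. For every data distribution, with a universal constant $C$,
\[
V\le CS\delta^{-4}\big(\beta G+\E\,\mathrm{dist}(Y,A^n)^2\big).
\]
\item[(c)] In the setting of (b), let the coordinates of $X$ be i.i.d.\ with any law $P_1$ on $[0,1]$. There are $C$ and an integer $k\ge1$, depending only on $P_1$ and $\beta$, such that $V/n\le CS(G/n)^{1/k}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:real}. Part (c) includes continuous data, such as the uniform distribution on the cube.

\subsection{Application to Optimized VAEs}

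Fix $S$. Call a VAE of width $m$ \emph{optimized} if it satisfies Assumption~\ref{as:range} and its objective is within one nat of the infimum over all such VAEs. One may restrict the class to diagonal covariances. The prior is either fixed to $\cN(0,I)$ or learned, meaning that it is included in the infimum.

\begin{corollary}\label{cor:opt}
Fix $\beta>0$. Under Assumption~\ref{as:loss}, for every data distribution, an optimized VAE satisfies
\[
V_H\le\begin{cases}CS\sqrt{n\log n}&\text{with the prior $\cN(0,I)$, for all sufficiently large $m$},\\ CS\log n&\text{with a learned prior, for all $m\ge1$}.\end{cases}
\]
The same bounds hold for $V$ in the setting of Theorem~\ref{thm:real}(a). In the setting of Theorem~\ref{thm:real}(c), $V/n\to0$ as $n\to\infty$ in both cases.
\end{corollary}

The proof, in Appendix~\ref{app:opt}, only has to exhibit one VAE with a small gap. Theorems~\ref{thm:main} and \ref{thm:real} then show that every equally good VAE is nearly deterministic. This is the counterpart of Theorem~2 of \citet{ziyin} for $\alpha=0$.

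\subsection{Replacing the Encoder by a Deterministic One}

Noise that does not reach the output could still help, by lowering the KL term. The next result limits this benefit. The natural objective of a deterministic encoder $\varphi$ is $\E\,\ell(X,g(\varphi(X)))+H(\varphi(X))$, the objective of an entropy-coded vector quantizer.

\begin{theorem}\label{thm:det}
In the setting of Theorem~\ref{thm:main}, there is a deterministic encoder $\varphi:\cX^n\to\R^m$ such that, with the same decoder,
\[
\E\,\ell(X,g(\varphi(X)))+H(\varphi(X))\le\cL+\log(1+SG)+C .
\]
In particular, for fixed $S$, the infimum of $\cL$ over all widths and priors is within $O(\log\log n)$ of the infimum over deterministic autoencoders, uniformly over data distributions.
\end{theorem}

The proof is in Appendix~\ref{app:det}. General channel simulation \citep{li} gives the logarithm of the rate $I(X;Z)$ where we have the logarithm of the gap. For non-Gaussian encoders, a loss of order $\log n$ can be unavoidable, as the first example below shows.

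\section{Solvable Examples}

\subsection{Fair Bits}\label{sec:bits}

Let $X$ be uniform on $\{0,1\}^n$, with the zero-one loss. Let $P_y$ be the law obtained by flipping each bit of $y$ independently with probability $\tau=1/(1+e^{1/\beta})$. Expanding the relative entropy shows that, for any latent variable $Z$ and $Y=g(Z)$,
\begin{equation}\label{eq:bits}
\E\,\ell(X,Y)+I(X;Z)=-n\log\frac{1+e^{-1/\beta}}2+\E\,\KL(P_{X|Z}\|P_Y).
\end{equation}
The last term vanishes for the Bernoulli encoder $Z\sim P_X$ with the identity decoder. With the uniform prior, this model has $G=0$ and $V=n\tau(1-\tau)$. Hence the objective alone does not force determinism.

Theorem~\ref{thm:main} is sharp here up to its constant. Encode $k$ of the bits as $Z_i\sim\cN(2X_i-1,1)$ and decode them by sign. Encode the others by the code of Appendix~\ref{app:opt} with a learned prior. Then $V_H\ge ck$ and $G\le C(k+\log n)$. Thus $V_H$ and $G$ are both of order $k$ whenever $\log n\le k\le n$.

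Finally, deterministic encoders have gap at least $\frac12\log n-C$. This is the familiar redundancy of lossy codes \citep{zhang}, and we give a short proof. By \eqref{eq:bits} and Jensen's inequality, a cell $\Gamma$ with output $y$ has conditional gap at least $-2\log\sum_{x\in\Gamma}\sqrt{P_y(x)/|\Gamma|}$. Each point at distance $j$ from $y$ has probability $w_j=w_0e^{-j/\beta}$, and these points have total probability at most $\eta=C/\sqrt n$. The sum is therefore at most
\[
\sum_j\min\Big\{\sqrt{|\Gamma|w_j},\ \eta/\sqrt{|\Gamma|w_j}\Big\}\le C\sqrt\eta,
\]
which proves the claim. Bernoulli latent units thus save at least $\frac12\log n-C$ nats over the best deterministic encoder. By Theorem~\ref{thm:det}, Gaussian units with fixed $S$ save only $O(\log\log n)$.

\subsection{Gaussian Data}\label{sec:gauss}

Some condition on the outputs or the data is necessary. Let $X\sim\cN(0,I_n)$, with real outputs, the squared error and $\gamma=\beta/2<1$. The linear VAE with $q_x=\cN(\sqrt{1-\gamma}\,x,\gamma I)$, $g(z)=\sqrt{1-\gamma}\,z$ and the standard prior realizes the classical optimal channel for a Gaussian source. It has $G=0$ and $V=n\gamma(1-\gamma)$. So the boundedness in Theorem~\ref{thm:real}(c) cannot simply be dropped.

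\subsection{A Second Stochastic Layer}

\citet{ziyin} ask how a stochastic network can be made to keep its variance. In our setting, width cannot achieve this at a small gap, but one more stochastic layer can.

\begin{proposition}\label{prop:two}
Let $\cX,\cY$ be finite, let $Y^*$ attain $\cL^*$, and let $\varepsilon>0$. There is a VAE with two scalar latent variables, $Z_1\sim\cN(0,1)$ and $Z_2\sim\cN(\mu(X,Z_1),1)$, and a learned prior, such that $G\le C\log n$ and the law of $(X,g(Z_1,Z_2))$ is within $\varepsilon$ of that of $(X,Y^*)$ in total variation.
\end{proposition}

This is a direct consequence of channel simulation (Appendix~\ref{app:opt}). The first unit carries no information about $X$. It selects a random codebook, to which the second unit adapts. For fair bits, this model has variance of order $n$, whereas a single Gaussian layer with the same gap has variance $O(S\log n)$.

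\section{Discussion}

We have shown that a Gaussian VAE pays for its predictive variance in its objective, at a rate that no choice of width, prior or decoder can reduce. The determinism found by \citet{ziyin} therefore persists, per coordinate, at every fixed KL weight in high dimension. It has a different cause there. Gaussian noise reveals information continuously, while an optimal discrete output can change only when a definite amount of information is revealed.

The results have three limitations. First, we do not know whether Assumption~\ref{as:range} is necessary. With a learned prior, Corollary~\ref{cor:opt} gives $V_H=o(n)$ as long as $S=o(n/\log n)$. Second, the constants grow as the output alphabet becomes finer, and for real outputs under the squared error we prove determinism only for bounded i.i.d.\ data. In view of Section~\ref{sec:gauss}, we conjecture that in general a near-optimal decoder is nearly affine in the noise, given the input. Third, Corollary~\ref{cor:opt} concerns unrestricted networks, and its construction for the standard prior may need exponential width. We make no claim that gradient descent reaches a small gap.

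\begin{thebibliography}{99}\small
\bibitem[Alemi et~al.(2018)]{alemi} A.~Alemi, B.~Poole, I.~Fischer, J.~Dillon, R.~Saurous, and K.~Murphy. Fixing a broken ELBO. \emph{ICML}, 2018.
\bibitem[Blahut(1972)]{blahut} R.~Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans. Inf. Theory}, 1972.
\bibitem[Cremer et~al.(2018)]{cremer} C.~Cremer, X.~Li, and D.~Duvenaud. Inference suboptimality in variational autoencoders. \emph{ICML}, 2018.
\bibitem[Dai and Wipf(2019)]{dai} B.~Dai and D.~Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019.
\bibitem[Gastpar et~al.(2003)]{gastpar} M.~Gastpar, B.~Rimoldi, and M.~Vetterli. To code, or not to code: lossy source-channel communication revisited. \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem[Higgins et~al.(2017)]{higgins} I.~Higgins et~al. $\beta$-VAE: learning basic visual concepts with a constrained variational framework. \emph{ICLR}, 2017.
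\bibitem[Hill et~al.(2026)]{hill} S.~Hill, F.~Alajaji, T.~Linder, and G.~Flamich. Rejection sampling is optimal for relative entropy coding. arXiv:2604.23076, 2026.
\bibitem[Kindler and O'Donnell(2012)]{kindler} G.~Kindler and R.~O'Donnell. Gaussian noise sensitivity and Fourier tails. \emph{CCC}, 2012.
\bibitem[Kingma and Welling(2014)]{kingma} D.~Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.
\bibitem[Kochman et~al.(2019)]{kochman} Y.~Kochman, O.~Ordentlich, and Y.~Polyanskiy. A lower bound on the expected distortion of joint source-channel coding. arXiv:1902.07979, 2019.
\bibitem[Li and El~Gamal(2018)]{li} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem[Lucas et~al.(2019)]{lucas} J.~Lucas, G.~Tucker, R.~Grosse, and M.~Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. \emph{NeurIPS}, 2019.
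\bibitem[Rose(1994)]{rose} K.~Rose. A mapping approach to rate-distortion computation and analysis. \emph{IEEE Trans. Inf. Theory}, 1994.
\bibitem[Shekhovtsov et~al.(2022)]{shekhovtsov} A.~Shekhovtsov, D.~Schlesinger, and B.~Flach. VAE approximation error: ELBO and exponential families. \emph{ICLR}, 2022.
\bibitem[Sriramu and Wagner(2024)]{sriramu} S.~Sriramu and A.~Wagner. Optimal redundancy in exact channel synthesis. \emph{ISIT}, 2024.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem[Xu et~al.(2025)]{xu} T.~Xu et~al. Training-free vector quantization via Gaussian VAEs. arXiv:2512.06609, 2025.
\bibitem[Yang and Mandt(2022)]{yang} Y.~Yang and S.~Mandt. Towards empirical sandwich bounds on the rate-distortion function. \emph{ICLR}, 2022.
\bibitem[Zhang et~al.(1997)]{zhang} Z.~Zhang, E.-H. Yang, and V.~Wei. The redundancy of source coding with a fidelity criterion, part one: known statistics. \emph{IEEE Trans. Inf. Theory}, 1997.
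\bibitem[Ziyin et~al.(2022)]{ziyin} L.~Ziyin, H.~Zhang, X.~Meng, Y.~Lu, E.~Xing, and M.~Ueda. Stochastic neural networks with infinite width are deterministic. arXiv:2201.12724, 2022.
\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The three lemmas below do not use Assumption~\ref{as:loss}. The first two compare the VAE with a channel that knows more and with one that knows less.

\begin{lemma}\label{lem:mix}
Let $W$ be jointly distributed with $X$, and let $\pi_1,\dots,\pi_n$ be distributions on $\cY$ that are functions of $W$. Then
\[
\cL^*\le I(X;W)-\sum_{i=1}^n\E\log\int e^{-d(X_i,u)/\beta}\,\pi_i(du).
\]
\end{lemma}

\textit{Proof}. Let $\pi=\bigotimes_i\pi_i$. Given $(X,W)$, draw $\hat Y$ from the law $\hat\pi(dy)\propto e^{-\ell(X,y)}\pi(dy)$. Then
\[
I(X;\hat Y)\le I(X;W)+I(X;\hat Y\mid W)\le I(X;W)+\E\,\KL(\hat\pi\|\pi).
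\]
Moreover, $\int\ell\,d\hat\pi+\KL(\hat\pi\|\pi)=-\log\int e^{-\ell}d\pi$, and the last integral factorizes over coordinates. $\square$

\medskip
Given $(X,Z,Z^\circ)$, draw $X'$ from the conditional law of $X$ given $Z$ alone. Then $X'-Z-X-Z^\circ$ is a Markov chain, and $(X,X',Z)$ has the same law as $(X',X,Z)$. Let $B=I(X';Z\mid X)$.

\begin{lemma}\label{lem:replica}
$B\le G+\E\,\ell(X',Y^\circ)-\E\,\ell(X',Y)$.
\end{lemma}

\textit{Proof}. The Markov property and the chain rule give
\[
I(X';Z)=I(X';Z,X)=I(X';X)+B\ge I(X';Y^\circ)+B .
\]
These terms are finite by \eqref{eq:basic}. Since $X'$ has law $P$, it follows that $\cL^*\le\E\,\ell(X',Y^\circ)+I(X';Z)-B$. Finally, \eqref{eq:basic} gives $I(X';Z)\le\cL^*+G-\E\,\ell(X',Y)$. $\square$

\begin{lemma}\label{lem:gauss}
Let Assumption~\ref{as:range} hold, and let $0<h\le\frac12$. There is a random vector $\tilde Z$ such that $(X,\tilde Z)$ has the law of $(X,Z)$, and
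\begin{itemize}
\item[(i)] $\Prob(F(Z)\ne F(Z^\circ))\le2\sqrt{S/h}\ \Prob(F(Z)\ne F(\tilde Z))$ for every measurable $F$ with finitely many values;
\item[(ii)] $I(X;\tilde Z\mid Z)\le48\,hB$.
\end{itemize}
\end{lemma}

\textit{Proof}. The statement is invariant under invertible linear maps of the latent space, so we may take $\Sigma_0=I$. Given $X$, let $W\sim\cN(\mu(X),\Sigma(X)-hI)$. With independent standard Gaussian vectors $\xi,\tilde\xi$, write
\[
Z=W+\sqrt h\,\xi,\qquad\tilde Z=W+\sqrt h\,\tilde\xi .
\]

\textit{Part (i)}. Condition on $X=x$, and standardize the latent vector in an eigenbasis of $\Sigma(x)$, whose eigenvalues $\sigma_j^2$ lie in $[1,S]$. Then $Z$ and $\tilde Z$ are standard Gaussian vectors with independent coordinate pairs. The $j$-th pair has correlation $\rho_j=1-h/\sigma_j^2\in[0,1-h/S]$. If $f_{a,\alpha}$ are the Hermite coefficients of the indicator of $\{F=a\}$, then
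\[
\Prob(F(Z)=F(\tilde Z))=\sum_{a,\alpha}f_{a,\alpha}^2\prod_j\rho_j^{\alpha_j},
\]
which is nondecreasing in each $\rho_j\in[0,1]$.

Let $N=\lceil1.2\sqrt{S/h}\rceil\le2\sqrt{S/h}$ and $\theta=\pi/(2N)$. Then $\cos\theta\ge1-\theta^2/2\ge1-h/S$. Following \citet{kindler}, join $Z$ to $Z^\circ$ by the points $Z\cos(k\theta)+Z^\circ\sin(k\theta)$ for $0\le k\le N$. Consecutive points are standard Gaussian vectors with correlation $\cos\theta\ge\max_j\rho_j$. So $F$ differs on them with probability at most $\Prob(F(Z)\ne F(\tilde Z))$. A union bound over the $N$ steps, followed by averaging over $x$, proves (i).

\textit{Part (ii)}. Write $q,\mu,\Sigma$ and $\Lambda=\Sigma^{-1}$ for the encoder at $X$, and use primes for the encoder at $X'$. Note that $\Lambda,\Lambda'\preceq I$. Since $\tilde Z=Z-\sqrt h\,\xi+\sqrt h\,\tilde\xi$, we have $I(X;\tilde Z\mid Z)\le I(X;\xi\mid Z)$. The law of $\xi$ given $(X,Z)$ is
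\[
\omega_{X,Z}=\cN\big(\sqrt h\,\Lambda(Z-\mu),\ I-h\Lambda\big),
\]
and its law given $Z$ is the average of $\omega_{X',Z}$ over the replica. By convexity,
\[
I(X;\xi\mid Z)\le\E\,\KL(\omega_{X,Z}\|\omega_{X',Z}).
\]
Both covariances lie between $I/2$ and $I$. We use the formula for the relative entropy of two Gaussians, together with $t-1-\log t\le(t-1)^2$ for $t\ge\frac12$. This gives
\begin{equation}\label{eq:score}
I(X;\tilde Z\mid Z)\le h\,\E|u(Z)|^2+2h^2\,\E\|\Lambda-\Lambda'\|_F^2,
\end{equation}
where $u(z)=\Lambda(z-\mu)-\Lambda'(z-\mu')$.

It remains to bound both terms by $B$. Let $\nu$ be the law of $Z$ given $(X,X')$. By definition and symmetry, $B=\E\,\KL(\nu\|q)=\E\,\KL(\nu\|q')$. Write $\sqrt{qq'}=e^{-b}\bar q$, where $\bar q$ is a probability density. Averaging the two expressions for $B$ yields
\begin{equation}\label{eq:B}
B=\E\big[b+\KL(\nu\|\bar q)\big].
\end{equation}
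Here $\bar q=\cN(\bar\mu,\bar\Lambda^{-1})$, where $\bar\Lambda=(\Lambda+\Lambda')/2\preceq I$ and
\[
w:=\Lambda(\bar\mu-\mu)=-\Lambda'(\bar\mu-\mu').
\]
Let $D=\frac12\bar\Lambda^{-1/2}(\Lambda-\Lambda')\bar\Lambda^{-1/2}$. The matrices $I\pm D$ are positive definite, so $\|D\|_{\rm op}<1$. Evaluating the Gaussian integral that defines $b$ gives
\[
b=\tfrac14w^\top(\Sigma+\Sigma')w-\tfrac14\log\det(I-D^2)\ge\tfrac12|w|^2+\tfrac14\|D\|_F^2 .
\]
In particular, $\|\Lambda-\Lambda'\|_F^2\le4\|D\|_F^2\le16b$.

Next, $u(Z)=2w+2\bar\Lambda^{1/2}D\zeta$ with $\zeta=\bar\Lambda^{1/2}(Z-\bar\mu)$. The inequality of \citet{talagrand} states that any random vector $\zeta$ can be coupled with a standard Gaussian vector $\zeta_0$ so that $\E|\zeta-\zeta_0|^2\le2\,\KL(\mathrm{Law}(\zeta)\|\cN(0,I))$. We apply it conditionally on $(X,X')$, where this relative entropy equals $\KL(\nu\|\bar q)$. With expectations conditional on $(X,X')$,
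\begin{align*}
\E|u(Z)|^2&\le2\,\E|2w+2\bar\Lambda^{1/2}D\zeta_0|^2+8\,\E|\zeta-\zeta_0|^2\\
&\le8|w|^2+8\|D\|_F^2+16\,\KL(\nu\|\bar q)\le32\big(b+\KL(\nu\|\bar q)\big).
\end{align*}
By \eqref{eq:score} and \eqref{eq:B}, $I(X;\tilde Z\mid Z)\le32hB+32h^2B\le48hB$. $\square$

\medskip
\textit{Proof of Theorem~\ref{thm:main}}. Summing Lemma~\ref{lem:gauss}(i) over the coordinates of $g$ gives \eqref{eq:one}, and Lemma~\ref{lem:gauss}(ii) is \eqref{eq:three}. Changing one output coordinate changes $\ell$ by at most $M$, so Lemma~\ref{lem:replica} gives \eqref{eq:four}.

For \eqref{eq:two}, apply Lemma~\ref{lem:mix} with the pair $(Z,\tilde Z)$ as side information. Take $\pi_i=\delta_{Y_i}$ if $Y_i=\tilde Y_i$, and otherwise take the distribution in Assumption~\ref{as:loss}. Since $Y$ and $\tilde Y$ have the same expected loss,
\[
\cL^*\le I(X;Z)+I(X;\tilde Z\mid Z)+\E\,\ell(X,Y)-\kappa\,\E\,d_H(Y,\tilde Y).
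\]
With \eqref{eq:basic}, this is \eqref{eq:two}. The four inequalities combine to give
\[
V_H\le\frac2\kappa\sqrt{\frac Sh}\,(1+48h)\,G+\frac{96M\sqrt{Sh}}\kappa\,V_H .
\]
Choose $\sqrt h=\kappa/(192M\sqrt S)$, so that the last coefficient is $\frac12$. Since \eqref{eq:ties} implies $\kappa\le M$, we have $h\le192^{-2}$. As $V_H\le n$ is finite, we conclude that $V_H\le768(1+48h)MSG/\kappa^2\le800MSG/\kappa^2$. $\square$

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}

\textit{Part (a)}. Let $[y]$ denote coordinatewise rounding to a nearest integer. For $y=j+f$ with $j$ an integer and $f\in[0,1)$, let $U=j+\mathrm{Bernoulli}(f)$. For integer $x$, the function $|x-\cdot|$ is affine with slope $\pm1$ on $[j,j+1]$. Hence
\[
-\log\E e^{-|x-U|/\beta}=\frac{|x-y|}\beta-\psi_\pm(f),\qquad\psi_\pm(f)=\log(1-f+fe^{\pm1/\beta})\mp\frac f\beta,
\]
for one choice of sign. Both $\psi_+$ and $\psi_-$ are strictly concave and vanish at $0$ and $1$, so $\psi_\pm(f)\ge c\min(f,1-f)$. Lemma~\ref{lem:mix} with $W=Z$ and these two-point laws, together with \eqref{eq:basic}, gives $\E\|Y-[Y]\|_1\le G/c$.

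Rounding the decoder therefore increases the objective by at most $G/(c\beta)$. Restricting the outputs to integers can only increase $\cL^*$. So the rounded VAE has gap at most $CG$ for the integer output alphabet. By Proposition~\ref{prop:loss} and Theorem~\ref{thm:main}, its variance $V'$ is at most $CSG$. Finally, $V\le2V'+2\E|Y-[Y]|^2\le CSG$.

\medskip
\textit{Part (b)}. Now let $[y]$ denote coordinatewise rounding to $A$, and let $Q=\E|Y-[Y]|^2$. Take $\tilde Z$ from Lemma~\ref{lem:gauss}. The output $(Y+\tilde Y)/2$ is a function of $(Z,\tilde Z)$, and its expected squared error is smaller than that of $Y$ by $\frac14\E|Y-\tilde Y|^2$. Comparing it with $\cL^*$ gives
\begin{equation}\label{eq:mid}
\E|Y-\tilde Y|^2\le4\beta(G+48hB).
\end{equation}
Comparing the output $\bar X=\E[X\mid Z]$ with $\cL^*$ gives $\E|Y-\bar X|^2\le\beta G$ in the same way. Since $\E[X'\mid Z,Z^\circ]=\bar X$, Lemma~\ref{lem:replica} yields
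\begin{equation}\label{eq:Bmse}
\beta B\le\beta G+2\E\langle\bar X-Y,Y-Y^\circ\rangle+\E|Y-Y^\circ|^2\le2\beta G+4V .
\end{equation}
Distinct points of $A$ are at distance between $\delta$ and $1$. Therefore
\[
2V\le3\,\E\,d_H([Y],[Y^\circ])+6Q,\qquad\delta^2\,\E\,d_H([Y],[\tilde Y])\le3\,\E|Y-\tilde Y|^2+6Q .
\]
Link these by Lemma~\ref{lem:gauss}(i), and insert \eqref{eq:mid} and \eqref{eq:Bmse}:
\[
V\le3Q+\frac9{\delta^2}\sqrt{\frac Sh}\,\big((4+384h)\beta G+2Q+768hV\big).
\]
The choice $\sqrt h=\delta^2/(13824\sqrt S)$ makes the coefficient of $V$ on the right equal to $\frac12$, and (b) follows.

\medskip
\textit{Part (c)}. We make the classical discreteness argument \citep{rose} quantitative. For a distribution $\rho$ on $[0,1]$, let
\[
N_\rho(x)=\int e^{-(x-y)^2/\beta}\rho(dy),\qquad\Phi(\rho)=-\int\log N_\rho\,dP_1 .
\]
The functional $\Phi$ is weakly continuous on a compact set, so it has a minimizer $\rho$. Define
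\[
\chi(y)=\int\frac{e^{-(x-y)^2/\beta}}{N_\rho(x)}\,P_1(dx).
\]
Differentiating $\Phi((1-t)\rho+t\delta_y)$ at $t=0$ shows that $\chi\le1$ on $[0,1]$. Also $\int\chi\,d\rho=1$. The function $\chi$ is real analytic on $\R$ and tends to zero at infinity. Hence $A=\{y\in[0,1]:\chi(y)=1\}$ is finite and nonempty, and each of its points is a zero of $1-\chi$ of finite order. It follows that there are $c_0>0$ and an integer $k\ge1$ with
\[
-\log\chi(y)\ge c_0\,\mathrm{dist}(y,A)^{2k}\qquad\text{on }[0,1].
\]

Given $Z$, apply the inequality $\KL(P_{X|Z}\|P)\ge\int f\,dP_{X|Z}-\log\int e^f dP$ to the function $f(x)=-\ell(x,Y)-\sum_i\log N_\rho(x_i)$. Since $\int e^fdP=\prod_i\chi(Y_i)$, taking expectations gives
\[
I(X;Z)+\E\,\ell(X,Y)\ge n\Phi(\rho)-\sum_i\E\log\chi(Y_i).
\]
Lemma~\ref{lem:mix} with constant $W$ and $\pi_i=\rho$ gives $\cL^*\le n\Phi(\rho)$. Thus $c_0\sum_i\E\,\mathrm{dist}(Y_i,A)^{2k}\le G$, and Jensen's inequality gives $Q/n\le(G/(c_0n))^{1/k}$. If $G\le n$, the claim now follows from (b). If $G>n$, it follows from $V\le n$. $\square$

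\subsection{Proofs of Corollary~\ref{cor:opt} and Proposition~\ref{prop:two}}\label{app:opt}

The next lemma is a variant of the code of \citet{hill}. Grouping by the information density follows \citet{sriramu}. We include a proof of the form that we need.

\begin{lemma}\label{lem:sim}
Let $(X,W)$ have a bounded density $r(x,w)$ with respect to the product of its marginals, and let $J=\lfloor\log r(X,W)\rfloor$. There are a random variable $U$ independent of $X$, points $W_1,W_2,\dots$ determined by $U$, and an index $T$ determined by $(X,U)$, such that $(X,W_T)$ has the law of $(X,W)$ and
\[
H(T\mid U)\le I(X;W)+H(J\mid W)+4 .
\]
\end{lemma}

\textit{Proof}. Let $R\ge\sup r$. Let $U=(W_k,E_k)_{k\ge1}$ consist of independent variables, with $W_k$ distributed as $W$ and $E_k$ uniform on $[0,R]$. Let $T$ be the first $k$ with $E_k\le r(X,W_k)$. This is rejection sampling, so $(X,W_T)$ has the required law and $\E T=R$.

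Let $p_k=P\{x:r(x,W_k)\ge E_k\}$. This is a function of $(W_k,E_k)$ with mean $1/R$. The weights $\frac{p_k}2\prod_{j<k}(1-\frac{p_j}2)$ are determined by $U$ and sum to at most one. Since $-\log(1-t/2)\le t$ on $[0,1]$,
\[
H(T\mid U)\le\log2-\E\log p_T+\E\sum_{j\le T}p_j=\log2-\E\log p_T+1 .
\]
The equality holds because $\{T\ge j\}$ is independent of $p_j$.

Suppose that $(X,W_T)=(x,w)$, and let $j=\lfloor\log r(x,w)\rfloor$. Let $\Gamma$ be the set of $x'$ with $r(x,w)\le r(x',w)<e^{j+1}$. The conditional law of $X$ given $W=w$ is $r(x',w)P(dx')$, so
\[
p_T\ge P(\Gamma)\ge\frac{\Prob(J=j\mid W=w)}{e\,r(x,w)}\ \Prob\big(r(X,w)\ge r(x,w)\ \big|\ J=j,\ W=w\big).
\]
The last factor is a tail probability evaluated at a sample from the same conditional law. It is thus stochastically at least uniform on $[0,1]$, and its negative logarithm has mean at most $1$. Hence $-\E\log p_T\le I(X;W)+H(J\mid W)+2$, which proves the lemma. $\square$

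\medskip
\textit{A deterministic code}. Take a channel within $\frac12$ of $\cL^*$, and let $\rho$ be its output law. Replace it by the Gibbs channel $\Prob(\hat Y\in dy\mid X=x)\propto e^{-\ell(x,y)}\rho(dy)$. This channel minimizes the expected loss plus the relative entropy to $\rho$ for each $x$, so it is no worse. Its conditional and marginal densities with respect to $\rho$ lie in $[e^{-Mn},e^{Mn}]$. Hence $|\log r|\le2Mn$, and
\begin{equation}\label{eq:levels}
H(J\mid\hat Y)\le\log(4Mn+2).
\end{equation}
Apply Lemma~\ref{lem:sim}, and fix a value of $U$ for which the expected loss plus the entropy of $T$ is at most its average. Merging all sufficiently large indices does not increase the entropy, and it increases the loss by at most $\frac12$. We obtain finitely many outputs $y_k$ and a deterministic index $T=T(X)$ with
\begin{equation}\label{eq:code}
\E\,\ell(X,y_T)+H(T)\le\cL^*+\log(4Mn+2)+5 .
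\end{equation}
Since $\cL^*\le Mn$, also $H(T)\le Cn$.

\medskip
\textit{Proof of Corollary~\ref{cor:opt}}. We realize this code with $\Sigma(x)=I$. Let $e_k$ be the coordinate vectors of $\R^m$.

With a learned prior, take $\mu(x)=\lambda T(x)e_1$, decode the nearest index, and let $p$ be the law of $Z$. The KL term is $I(X;Z)\le H(T)$, and the decoding error tends to zero as $\lambda\to\infty$. So an optimized VAE has $G\le C\log n$.

With the standard prior, we use pulse-position modulation. Discard indices of probability zero, and let $m$ be at least the number of remaining indices. Set
\[
a_k=\sqrt{2\log\frac n{\Prob(T=k)}},\qquad t=\sqrt{2\log n},\qquad\mu(x)=(a_{T(x)}+t)\,e_{T(x)} .
\]
The decoder outputs $y_k$ for the least $k$ with $z_k>a_k$, and a fixed output if there is none. Its error probability is at most $e^{-t^2/2}+\sum_ke^{-a_k^2/2}=2/n$, which adds at most $2M$ to the loss. The KL term is
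\[
\tfrac12\E(a_T+t)^2\le\Big(\sqrt{H(T)+\log n}+\sqrt{\log n}\Big)^2\le H(T)+C\sqrt{n\log n}.
\]
So an optimized VAE has $G\le C\sqrt{n\log n}$. In both cases, Theorems~\ref{thm:main} and \ref{thm:real} give the claims. $\square$

\medskip
\textit{Proof of Proposition~\ref{prop:two}}. The channel of $Y^*$ equals the Gibbs channel of its own output law, since otherwise the latter would be strictly better. So \eqref{eq:levels} holds for $Y^*$. Apply Lemma~\ref{lem:sim} with $W=Y^*$, and generate $U$ as a measurable function of $Z_1$. Put $\mu(X,Z_1)=\lambda T$. The decoder rounds $Z_2/\lambda$ to the nearest positive integer $k$ and outputs $W_k$. With the law of $(Z_1,Z_2)$ as the prior, the KL term is
\[
I(X;Z_2\mid Z_1)\le H(T\mid U)\le I(X;Y^*)+\log(4Mn+2)+4 .
\]
It remains to choose $\lambda$ so large that $\Prob(k\ne T)\le\min(\varepsilon,1/n)$. $\square$

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

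\textit{Proof}. Apply Lemma~\ref{lem:sim} with $W=Z$. The density ratio is bounded, because $r(x,z)\le1/P(x)$ on the finite support of $P$. Let $J'=\lfloor\log r(X',Z)\rfloor$. Since $X$ and $X'$ are independent given $Z$,
\[
H(J\mid Z)=H(J-J'\mid Z,X')\le H(J-J').
\]
Let $\nu,q,q'$ be as in the proof of Lemma~\ref{lem:gauss}. From $t\log t\ge-1/e$ we get $\int|\log(\nu/q)|\,d\nu\le\KL(\nu\|q)+2/e$, and likewise for $q'$. Therefore
\[
\E|J-J'|\le1+\E\Big|\log\frac{q(Z)}{q'(Z)}\Big|\le2B+3 .
\]
An integer variable with mean absolute value at most $a$ has entropy at most $\log(2a+1)+1$. This follows by comparison with the weights $e^{-|j|/a}$, whose sum is at most $2a+1$. Hence
\[
H(T\mid U)\le I(X;Z)+\log(4B+7)+5 .
\]
Fix a value of $U$ for which the expected loss plus the entropy of $T$ is at most its average, and set $\varphi(x)=W_{T(x)}$. The objective of $\varphi$ is at most $\cL+\log(4B+7)+5$. By \eqref{eq:four} and Theorem~\ref{thm:main}, $B\le CSG$. This proves the first claim.

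Let $G_{\rm det}$ and $G_{\rm vae}$ be the infimal gaps of deterministic autoencoders and of VAEs that satisfy Assumption~\ref{as:range}. The learned-prior construction of Appendix~\ref{app:opt} applies to any deterministic code, so $G_{\rm vae}\le G_{\rm det}$. By \eqref{eq:code}, $G_{\rm det}\le C\log n$. The first claim now gives
\[
0\le G_{\rm det}-G_{\rm vae}\le\log(1+CS\log n)+C,
\]
which is the second claim. $\square$

\end{document}
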